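\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{ithm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{question}[lem]{Question}
\newtheorem*{thm*}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mrank}{mRank}

\title[Approximating monotone rank]{A sharp threshold for approximating monotone rank with a fixed number of columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{monotone rank} of a matrix is the lowest rank obtainable by applying a strictly increasing function to each column. Lienkaemper proved that recognizing monotone rank two is $\exists\R$-complete, and hence NP-hard, when the number of columns is unbounded. We show that NP-hardness persists with a fixed number $n$ of columns and a large gap. For all fixed $k\geq 2$ and $n\geq k+2$, it is NP-hard to distinguish monotone rank at most $k$ from monotone rank at least $n-\lfloor (n-1)/k\rfloor$. If the second number is raised by one, the problem can be solved in polynomial time. In particular, recognizing monotone rank two is NP-complete for matrices with four columns. We also approximate monotone rank within a factor of $(\lfloor n/2\rfloor+1)/2$ in polynomial time, and show that every smaller factor is NP-hard for each fixed $n\geq 4$.
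\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ instruments each record a linear function of a low-dimensional signal, and that each instrument has its own unknown, increasing response curve. The resulting matrix, with one row per observation and one column per instrument, will typically have full rank. To estimate the dimension of the signal, we can only use the order of the entries in each column. This leads to the following notion, due to Egger, Itskov, Wu, and Yarosh and studied in \cite{L}.

\begin{defn}
A real matrix $B$ is a \emph{representation} of an $m\times n$ matrix $A$ if there are strictly increasing functions $f_1,\ldots,f_n$ with $A_{ij}=f_j(B_{ij})$. The \emph{monotone rank} $\mrank(A)$ is the least rank of a representation of $A$.
\end{defn}

Allowing decreasing functions would change nothing, since negating a column preserves rank. Some low rank structure can be recovered by linear programming.

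\begin{ex}\label{ex:five}
Suppose $A$ has five columns and a rank two representation $B$ with no two columns proportional. After rescaling the columns of $B$, we have
\[B_1\pm B_2\pm B_3=0,\qquad B_3\pm B_4\pm B_5=0\]
for some choice of signs. These equations and the column orders are linear conditions on $B$, so we can efficiently find a representation of rank at most three. A third equation would involve a cross-ratio, which we do not know and cannot scale away.
\end{ex}

\textbf{If a matrix has small monotone rank, how low a rank can an efficient algorithm reach?}
The closest earlier result is that of Lienkaemper \cite[Theorem 4]{L}: deciding whether a matrix has monotone rank two is complete for the existential theory of the reals $\exists\R$, and so is NP-hard. The proof rests on the universality theorem of Hoffmann and Merckx for allowable sequences \cite{HM}. It uses matrices with $m(m-1)$ columns, and it separates rank two only from rank three. Thus it rules out neither a good approximation algorithm nor an exact algorithm for a fixed number of columns.

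Exact recognition is similarly hard for sign rank \cite{Basri,BK} and for Euclidean preferences \cite{Peters}. Gap hardness is known for some other rank problems, such as low rank matrix completion \cite{CH} and finding a low rank matrix in a linear space over a finite field \cite{GRT}. In those problems the input prescribes values or linear equations, whereas ours prescribes only orders. The recent papers \cite{ACL,DHKMV} prove hardness of approximation for ordinal and orientation constraints, where the objective is the number of satisfied constraints rather than the dimension.

In this paper, we answer the question exactly for each fixed number of columns. Define
\[\rho(k,n)=n-\left\lfloor\frac{n-1}{k}\right\rfloor .\]
Notice that $\rho(2,n)=\lfloor n/2\rfloor+1$, and that $\rho(k,n)>k$ whenever $k\geq2$ and $n\geq k+2$. Our main result is the following.

\begin{ithm}\label{ithm:hard}
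Fix $k\geq 2$ and $n\geq k+2$. Given a matrix $A$ with $n$ columns and distinct entries in each column, it is NP-hard to distinguish $\mrank(A)\leq k$ from $\mrank(A)\geq\rho(k,n)$.
\end{ithm}

The reduction is deterministic, and the exponent of its running time depends on $n$. The gap is as large as possible, because the method of Example \ref{ex:five} meets it.

\begin{ithm}\label{ithm:easy}
Given an $m\times n$ matrix with $\mrank(A)\leq k$, a representation of rank at most $\rho(k,n)$ can be found in time $2^{O(n)}$ times a polynomial in the input size. For $k=2$, it can be found in polynomial time.
\end{ithm}

For instance, given a matrix of monotone rank two with $100$ columns, it is easy to find a representation of rank at most $51$, and NP-hard to find one of rank at most $50$. We also obtain the optimal approximation ratio. Here an algorithm has \emph{ratio} $\alpha$ if it outputs a number between $\mrank(A)$ and $\alpha\mrank(A)$.

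\begin{ithm}\label{ithm:ratio}
The monotone rank of a matrix with $n\geq2$ columns can be approximated with ratio $(\lfloor n/2\rfloor+1)/2$ in polynomial time, even when $n$ is part of the input. For each fixed $n\geq4$, achieving any smaller ratio is NP-hard.
\end{ithm}

Theorem \ref{ithm:hard} strengthens the NP-hardness in \cite{L}, but does not assert $\exists\R$-hardness. This is unavoidable unless $\mathrm{NP}=\exists\R$:

\begin{ithm}\label{ithm:np}
Fix $k\geq2$ and $n$. Deciding whether a matrix with $n$ columns has monotone rank at most $k$ is in P if $n\leq k+1$, and is NP-complete if $n\geq k+2$.
\end{ithm}

The main difficulty in Theorem \ref{ithm:hard} is to control representations of rank far above $k$. We construct a point arrangement for which a linear dependency among the columns forces the distortions of the participating columns to be nearly linear at small scales. We adapt several known ideas. Using finite differences to show that dependent ridge functions are polynomials is classical; see \cite{DS}. Generic offsets are a familiar way to fix the order type in universality reductions; compare \cite{Shor}. Packing a Boolean assignment into one real number follows the hardness proofs of Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui} for programs with a single nonconvex term. Our linear relaxation of 3SAT is that of Sherali and Adams \cite{SA}, and related pseudo-moments are used for rank problems in \cite{GRT}.

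The paper is organized as follows. Section \ref{sec:lp} gives the algorithms and proves Theorem \ref{ithm:easy}. Section \ref{sec:encode} encodes a system of linear equations in the column orders of a matrix. Section \ref{sec:round} shows how $\lceil n/k\rceil$ dependencies lead to a satisfying assignment. We prove Theorems \ref{ithm:hard}, \ref{ithm:ratio}, and \ref{ithm:np} in Section \ref{sec:complexity}, and pose open questions in Section \ref{sec:conclusion}.

\section{Column dependencies and linear programming}\label{sec:lp}

Up to scaling, $B$ represents $A$ exactly when $B_{ij}-B_{i'j}\geq1$ for $A_{ij}>A_{i'j}$ and $B_{ij}=B_{i'j}$ for $A_{ij}=A_{i'j}$. Thus, finding a representation whose columns satisfy prescribed linear dependencies is a linear program.

Call two columns \emph{equivalent} if they have the same order or opposite orders, including ties. We \emph{reduce} a matrix by deleting its constant columns and keeping one column from each equivalence class. A representation of the reduced matrix extends to the original one without increasing its rank, so reduction preserves monotone rank.

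\begin{proof}[Proof of Theorem \ref{ithm:easy}]
Since $\rho(k,n)$ is nondecreasing in $n$, we may assume that $A$ is reduced. Let $B$ be a representation of rank at most $k$. Consider the $\lfloor (n-1)/k\rfloor$ blocks of columns
\[\{1,\ldots,k+1\},\quad\{k+1,\ldots,2k+1\},\quad\ldots.\]
Each block supports a dependency among the columns of $B$. No column is zero, so each dependency has at least two nonzero coefficients.

We can make all coefficients $0$ or $\pm1$ by going through the blocks in order. First scale the dependency so that its coefficient on the first column of the block is $0$ or $\pm1$. Then rescale the other columns of the block by positive numbers, which does not affect earlier blocks.

The algorithm tries all choices of coefficients in $\{0,\pm1\}$ with at least two nonzero coefficients per block, and solves the resulting linear programs. One of them is feasible. Its dependencies are linearly independent, since each involves a column outside all earlier blocks. Any solution therefore has rank at most $\rho(k,n)$.

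Now let $k=2$. No two columns of $B$ are proportional, so all three coefficients in each block are nonzero. Call $c\in\{\pm1\}^3$ feasible for a block if those three columns have a representation with dependency $c$. We claim that a feasible $c$ is unique up to sign. It can then be found separately for each block, which gives a polynomial time algorithm.

If the claim fails, there are two feasible vectors that differ in exactly one position, say $(c_1,c_2,c_3)$ and $(c_1,c_2,-c_3)$. Let $\tau\in\{0,\pm1\}^3$ be the sign vector of the difference of two rows. If $c_1\tau_1+c_2\tau_2>0$, the first dependency forces $c_3\tau_3<0$ and the second forces $c_3\tau_3>0$. The case $c_1\tau_1+c_2\tau_2<0$ is impossible for the same reason. Hence $c_1\tau_1=-c_2\tau_2$ for every pair of rows, and the first two columns are equivalent, a contradiction.
\end{proof}

When $n$ is fixed, we can also treat the coefficients of the dependencies as unknowns.

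\begin{prop}\label{prop:np}
For fixed $k<n$, deciding whether a matrix with $n$ columns has monotone rank at most $k$ is in NP.
\end{prop}

\begin{proof}
Guess $k$ columns of $B$ that span the others, and let $X$ be the unknown $k\times(n-k)$ matrix of coefficients. The conditions on $B$ are weak linear inequalities whose coefficients are affine in $X$. If such a system is feasible, then it has a solution obtained by solving a nonsingular square subsystem with equality and setting the remaining unknowns to zero. Guess this subsystem.

By Cramer's rule, the existence of a suitable $X$ is now expressed by polynomial sign conditions in a fixed number of variables. The polynomials have polynomial degree and bit size, and can be computed by interpolation. Such conditions can be decided in polynomial time \cite{Renegar}.
\end{proof}

\section{Point arrangements and linear equations}\label{sec:encode}

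For the rest of the construction, $n\geq4$ is fixed. All implied constants and unspecified polynomials may depend on $n$.

\begin{defn}
A \emph{probed system} consists of homogeneous rational linear equations in variables $z_0,\ldots,z_M$, together with a list of $n$-tuples of variables called \emph{probes}. A \emph{solution} is a vector with positive entries and $z_0=1$ that satisfies the equations. We require the set of solutions to be nonempty and bounded, and every probe $(z_{i_1},\ldots,z_{i_n})$ to be strictly increasing at every solution. An \emph{$\eps$-solution} is a vector with positive entries and $z_0=1$ that satisfies each equation up to an additive error of $\eps$.
\end{defn}

The goal of this section is the following proposition.

\begin{prop}\label{prop:encode}
There are a rational vector $s^\circ$ with $|s^\circ_j-j|<1/(8n)$, a polynomial $\kappa$, and a polynomial time algorithm with the following properties. The input is a probed system and a rational $\eps\in(0,1)$, of total bit length $S$. The output is a matrix $A$ with $n$ columns and distinct entries in each column.
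\begin{enumerate}[(a)]
\item If $z$ is a solution and $\|s-s^\circ\|_\infty\leq1/\kappa(S)$, then $\mrank(A)$ is at most the dimension of the span of $(1,\ldots,1)$, $s$, and the probes evaluated at $z$.
\item If $\mrank(A)\leq n-d$ with $d\geq1$, then there are a $d$-dimensional subspace $\cC\subseteq\R^n$ and $\eps$-solutions $z^1,\ldots,z^n$ such that
\[\Big|\sum_{j}c_jz^j_i\Big|\leq\eps\quad\text{and}\quad\Big|\sum_jc_jz^j_{i_j}\Big|\leq\eps\]
for every unit vector $c\in\cC$, every variable $z_i$, and every probe $(z_{i_1},\ldots,z_{i_n})$.
\end{enumerate}
\end{prop}

\subsection{Marks, links, and frames}

We first rewrite the system so that every equation has the form
\[z_a=z_{b_1}+\cdots+z_{b_l},\]
with $l\geq1$ and all $l+1$ variables distinct. Equations with $l=1$ let us make copies of a variable, and adding two copies doubles it. Given an original equation, clear denominators, move negative terms to the other side, and add $z_0$ to both sides. Binary expansion of the coefficients turns each side into a sum of distinct variables. Introduce a new variable equal to both sums. By adding copies, we may also assume that every variable occurs in an equation.

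Solutions extend uniquely to the new system. An error of $\eps'$ in the new equations causes an error of at most $2^{\mathrm{poly}(S)}\eps'$ in the original ones. Since the closure of the solution set is a rational polytope, all variables are bounded on it by some $Z=2^{\mathrm{poly}(S)}$.

Let $u$ be a negative power of two, with $\log(1/u)$ a sufficiently large polynomial in $S$. Every requirement on $u$ below follows from an inequality of the form $2^{\mathrm{poly}(S)}u\log^2(1/u)\leq1$, so such a choice is possible.

We introduce a \emph{node} for each variable, equation, and probe. Each node has an \emph{offset} $o\in[0,1)$, to be chosen in Lemma \ref{lem:hide}, and a list of \emph{marks}, which are affine functions of $z$.
\begin{itemize}
\item The node of $z_i$, with offset $o_i$, has marks $o_i$ and $o_i+uz_i$. They bound the \emph{interval of $z_i$}.
\item The node of $z_a=z_{b_1}+\cdots+z_{b_l}$ has marks $o+u(z_{b_1}+\cdots+z_{b_h})$ for $0\leq h\leq l$. We \emph{link} its $h$th consecutive interval to the interval of $z_{b_h}$, and the union of these intervals to the interval of $z_a$.
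\item The node of a probe has marks $o,o+uz_{i_1},\ldots,o+uz_{i_n}$. We link $[o,o+uz_{i_j}]$ to the interval of $z_{i_j}$.
\end{itemize}
At every solution, the marks lie in $[0,2]$ and linked intervals have equal length. The order of the marks of a node is the same at all solutions. No two links join the same pair of nodes.

A link between $[x_0,x_1]$ and $[x_0',x_1']$ gives two \emph{frames}, the pairs $(x_0,x_1')$ and $(x_1,x_0')$. Notice that $x_0+x_1'=x_1+x_0'$ at every solution. We add two special frames, $(1,0)$ and $(o_0,u)$. In these, $o_0$ is the lower mark of the node of $z_0$, and the other three entries are constants.

\subsection{The point arrangement}

Let $s$ range over the box $|s_j-j|\leq1/(8n)$. Column $j$ will order points of the plane by
\[\ell_j(X,Y)=Y+s_jX.\]
Put $e=(0,1)$ and $w_j=(1,-s_j)$, so that $\ell_i(w_j)=s_i-s_j$. For $I\subseteq[n]\setminus\{j\}$, let
\[v_{I,j}=\sum_{i\in I}\frac{w_i}{s_j-s_i}.\]
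The \emph{$j$-cube} with corner $p$ and step $x$ consists of the $2^{n-1}$ points $p+xv_{I,j}$. Adding $i$ to $I$ leaves the value of $\ell_i$ unchanged and increases the value of $\ell_j$ by $x$.

Let $T_j=n^2+j^2$ and $a_j=T_je+2jw_j$. Then $\ell_j(a_j)=T_j$. For $i\neq j$, the number $\ell_i(a_j)$ is within $1/2$ of $T_i-(i-j)^2$, so $|\ell_i(a_j)|\leq T_i-1/2$. Fix a power of two $\delta_0$, depending only on $n$, such that
\[\delta_0\big(8n+2|\ell_i(v_{I,j})|\big)<1/2\]
for all $i,j,I$ and all $s$ in the box. The \emph{scales} are $\delta_0,\delta_0/2,\delta_0/4,\ldots,u^3$, and the \emph{heights} are $0,1,\ldots,n^2-1$. The matrix has four kinds of rows. We keep rows with different labels separate even when their points coincide.

\begin{enumerate}
\item \emph{Outer points.} For each $j$ and each $y\in\delta_0\Z$ with $-T_j\leq y\leq T_j-(n-1)\delta_0$, take the $j$-cube with corner $(y/T_j)a_j$ and step $\delta_0$.

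\item \emph{Inner points.} For each $j$, height $t$, scale $\delta$, frame $(x,x')$, and integers $0\leq h,h'\leq2n$, take the two $j$-cubes with corner $(t+\delta hx+\delta h'x')e$ and steps $\delta x$ and $\delta x'$.

\item \emph{Cluster points.} Call the outer and inner points \emph{base points}. Let $\omega$ be a formal positive infinitesimal, put $\theta=u^{6n+4}$, and define $K$ by $2^{-K}=\theta^2$. For each base point $p$, take
\begin{align*}
&p\pm\omega^{2l+1}e&&(0\leq l\leq K),\\
&p+y\omega^{2l+2}w_j\pm2\omega^{2l+3}e&&(0\leq l<K,\ j\in[n],\ y\in[2n]).
\end{align*}

\item \emph{Probe rows.} For each height $t$ and each probe, with offset $o$, take a row whose value in column $j$ is $t+u^2(o+uz_{i_j})$.
\end{enumerate}

The \emph{value} of a point $p$ in column $j$ is $\ell_j(p)$. Values are polynomials in $\omega$, and we compare them by the lowest order coefficient in which they differ. In each column, a probe row has the same value as the corner of an inner cube.

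By the choice of $\delta_0$, we have
\begin{equation}\label{eq:range}
|\ell_j(p)|\leq T_j\text{ for all }j,\text{ with equality for at most one }j,
\end{equation}
for every base point $p$. All these inequalities are strict for inner points. In column $j$, the outer points attain every value in $\delta_0\Z\cap[-T_j,T_j]$.

\subsection{Computing the column orders}

We must compute the column orders without knowing the solution $z$ or the slopes $s$ in Proposition \ref{prop:encode}(a). The value of a base point in any column has the form
\begin{equation}\label{eq:value}
\varphi_0(s)+\delta\varphi(s)x+\delta\varphi'(s)x',
\end{equation}
where $\varphi_0,\varphi,\varphi'$ belong to a finite set $\Phi$ of rational functions over $\mathbb Q$ that depends only on $n$. For an outer point, we take $\delta=\delta_0$ and $\varphi=\varphi'=0$. For an inner point, $\varphi_0$ is its height. We also put in $\Phi$ the coefficients of the positive powers of $\omega$ in the values of cluster points. None of these functions has a pole in the box.

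Fix a norm on the real span of $\Phi$. Let $\Psi$ be the set of sums of at most five terms $\pm2^a\varphi$, with $a\in\Z$ and $\varphi\in\Phi$.

\begin{lem}\label{lem:slopes}
There is a rational point $s^\circ$ in the interior of the box such that $|\psi(s)|=\Omega(\|\psi\|)$, uniformly over $\psi\in\Psi$ and over $s$ in a fixed ball around $s^\circ$. In particular, each $\psi\in\Psi$ has constant sign on this ball.
\end{lem}

\begin{proof}
We claim that the set of unit vectors $\psi/\|\psi\|$ with $0\neq\psi\in\Psi$ is compact. Given a sequence of nonzero elements of $\Psi$, pass to a subsequence along which the signs and the functions $\varphi$ are fixed, and each difference of two exponents is constant or tends to $\pm\infty$. Group together terms whose exponents have constant difference. Each group sums to a power of two times a fixed element of $\Psi$. The normalized sequence converges to the normalized sum of the highest group whose sum is nonzero. This proves the claim.

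At an interior point of the box with algebraically independent coordinates, no nonzero $\psi\in\Psi$ vanishes. Compactness gives the bound at this point and on a neighborhood of it. Choose $s^\circ$ to be a rational point of that neighborhood.
\end{proof}

\begin{lem}\label{lem:hide}
There is a polynomial $\kappa$ such that, for offsets computable in polynomial time, the following holds. The sign of the difference of any two values in a column is the same for all solutions $z$ and all $s$ with $\|s-s^\circ\|_\infty\leq1/\kappa(S)$.
\end{lem}

\begin{proof}
In such a difference, the coefficients of the positive powers of $\omega$ lie in $\Psi$, so Lemma \ref{lem:slopes} applies to them. It remains to consider a difference $G$ of two expressions of the form \eqref{eq:value}. Splitting each mark into its offset and its remaining part, write
\[G=G_0(s)+H(s,z),\qquad G_0(s)=\psi_0(s)+\sum_\nu\psi_\nu(s)o_\nu.\]
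Here $\nu$ runs over at most four nodes, $\psi_0$ and the $\psi_\nu$ lie in $\Psi$, and $H$ collects the terms containing variables.

Let $q$ be the least prime exceeding both the number of these differences and the number of nodes. Then $q\leq\mathrm{poly}(S)\log^2(1/u)$. Label the nodes by distinct elements of $\mathbb F_q$, choose a random polynomial $\pi$ of degree at most three over $\mathbb F_q$, and set $o_\nu=\pi(\nu)/q$, reading $\pi(\nu)$ in $\{0,\ldots,q-1\}$. Any four offsets are independent and uniform. Condition on all offsets in $G_0$ except one with the largest $|\psi_\nu(s^\circ)|$. At most one value of that offset violates
\begin{equation}\label{eq:generic}
|G_0(s^\circ)|\geq\frac{1}{3q}\max_\nu|\psi_\nu(s^\circ)|.
\end{equation}
By the union bound, some $\pi$ satisfies \eqref{eq:generic} for all differences. We find it by trying all $q^4$ polynomials. There are now two cases.

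\emph{Case 1: some $\psi_\nu$ is nonzero.} Let $\lambda=\max_\nu\|\psi_\nu\|$, and let $\delta\geq\delta'$ be the scales of the two expressions. The marks in a frame belong to different nodes. Thus, up to sign, each $\psi_\nu$ has the form $\delta\varphi-\delta'\widetilde\varphi$ with $\varphi,\widetilde\varphi\in\Phi$, either of which may be zero.

Recall that $\Phi$ is finite and $\delta/\delta'$ is a power of two. Hence a nonzero function of this form has norm $\Omega(\delta')$, and has norm $\Omega(\delta)$ if $\varphi\neq0$. Also, it can be zero with $\varphi\neq0$ only if $\delta=O(\delta')$. It follows that $\delta'=O(\lambda)$, and that $\delta=O(\lambda)$ if the first expression contains a mark with nonzero coefficient. Therefore $|H|=O(\lambda uZ)$.

By \eqref{eq:generic} and Lemma \ref{lem:slopes}, $|G_0(s^\circ)|=\Omega(\lambda/q)$. We also have $|G_0(s^\circ)|\geq\Omega(\|\psi_0\|)-O(\lambda)$. Together these give
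\[|G_0(s^\circ)|=\Omega\big((\lambda+\|\psi_0\|)/q\big).\]
On the other hand,
\[|G-G_0(s^\circ)|=O\big((\|s-s^\circ\|_\infty+uZ)(\lambda+\|\psi_0\|)\big).\]
Thus $G$ has the sign of $G_0(s^\circ)$ once $uZ$ and $1/\kappa(S)$ are at most a small constant times $1/q$. The first condition holds by the choice of $u$. Since $q\leq\mathrm{poly}(S)$, we can choose $\kappa$ to satisfy the second.

\emph{Case 2: all $\psi_\nu$ are zero.} Each mark with a nonzero coefficient is then matched with a mark of the same node, having the same coefficient, in the other expression. If there are no such marks, then $G=\psi_0\in\Psi$. If one frame is $(o_0,u)$, then only the node of $z_0$ can be involved. Its marks differ by the constant $u$, so again $G\in\Psi$. In both situations Lemma \ref{lem:slopes} applies.

Otherwise both frames come from links, and $\psi_0$ is a difference of heights. If one node is involved, $H$ is an element of $\Psi$ times a difference of two marks of that node. If two nodes are involved, the frames come from the same link, and $H$ is an element of $\Psi$ times the common length of the linked intervals. Either way, the sign of $H$ is independent of $s$ and $z$. Since $\psi_0$ is an integer and $|H|=O(uZ)<1$, so is the sign of $G$.
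\end{proof}

We can now define $A$. Find a rational solution $z^*$ by linear programming, and evaluate all values at $(s^\circ,z^*)$. Sort each column by value, breaking ties by row number, and let $A_{ij}$ be the position of row $i$ in column $j$. This takes polynomial time.

\begin{proof}[Proof of Proposition \ref{prop:encode}(a)]
By Lemma \ref{lem:hide}, evaluating at $(s,z)$ gives the same comparisons. Replace $\omega$ by a sufficiently small positive real number. Then break ties by adding $i\omega'$ to every entry of row $i$, for a sufficiently small $\omega'>0$. The result represents $A$. A row coming from a point is a combination of $(1,\ldots,1)$ and $s$. A probe row is a combination of $(1,\ldots,1)$ and its probe.
\end{proof}

\subsection{Recovering solutions from a representation}

In this subsection, all points and marks are evaluated at $(s^\circ,z^*)$. Suppose $A$ has a representation of rank at most $n-d$, and view its columns as functions $F_1,\ldots,F_n$ on the rows. Apply an increasing affine map to each column so that its minimum over the base points is $0$ and its maximum is $1$. There is a $d$-dimensional space $\cD\subseteq\R^n$ such that $\sum_jc_jF_j$ is constant for each $c\in\cD$.

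The clusters ensure that rows with equal values have nearly equal entries. For a base point $p$, let
\[W_j(p,l)=F_j(p+\omega^{2l+1}e)-F_j(p-\omega^{2l+1}e)>0.\]

\begin{lem}\label{lem:cluster}
For every unit vector $c\in\cD$, we have $|c_j|W_j(p,l)\leq n2^{-l}$ for all $j$, $p$, and $0\leq l\leq K$.
\end{lem}

\begin{proof}
If $|\ell_j(p)|<T_j$, then the two rows defining $W_j(p,0)$ lie between base points in column $j$, so $W_j(p,0)\leq1$. By \eqref{eq:range}, this covers all but at most one column. For that column, the dependency gives $|c_j|W_j(p,0)\leq n-1$.

For the inductive step, fix $j$. Let $U_{i,y}>0$ be the difference of $F_i$ between the two rows $p+y\omega^{2l+2}w_j\pm2\omega^{2l+3}e$. In column $j$, these rows enclose the rows $p\pm\omega^{2l+3}e$. Hence
\[|c_j|W_j(p,l+1)\leq|c_j|U_{j,y}\leq\sum_{i\neq j}|c_i|U_{i,y}.\]
In a column $i\neq j$, the intervals for $y=1,\ldots,2n$ are disjoint and lie between the rows $p\pm\omega^{2l+1}e$. Thus $\sum_yU_{i,y}\leq W_i(p,l)$. Summing over $y$ gives
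\[2n|c_j|W_j(p,l+1)\leq n\cdot n2^{-l}.\qedhere\]
\end{proof}

Call column $j$ \emph{active} if $|c_j|\geq\theta$ for some unit vector $c\in\cD$. For each value $y$ taken by a base point in column $j$, choose one such point $p$ and set $f_j(y)=F_j(p)$. The function $f_j$ is strictly increasing. By Lemma \ref{lem:cluster} with $l=K$, in an active column every base point or probe row of value $y$ has entry $f_j(y)+O(\theta)$.

\begin{lem}\label{lem:linear}
There is a height $t$ such that, for every active column $j$, the function $L_j(x)=f_j(t+u^2x)-f_j(t)$ satisfies $L_j(u)=\Theta(u^3)$ and
\[L_j(x+x')=L_j(x)+L_j(x')+O(u^4)\quad\text{for every frame }(x,x').\]
\end{lem}

\begin{proof}
Let $j$ be active, and choose a unit vector $c\in\cD$ with $|c_j|\geq\theta$. The sum of the constant function $\sum_ic_iF_i$ over one of our $j$-cubes, with signs $(-1)^{|I|}$, is zero. For $i\neq j$, the points indexed by $I$ and $I\cup\{i\}$ have the same value in column $i$. By Lemma \ref{lem:cluster}, the total contribution of $c_iF_i$ is therefore $O(\theta^2)$. If the cube has corner $p$ and step $x$, dividing by $c_j$ gives
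\begin{equation}\label{eq:difference}
\sum_{h=0}^{n-1}(-1)^h\binom{n-1}{h}f_j(\ell_j(p)+hx)=O(\theta).
\end{equation}

A sequence of bounded length whose differences of order $n-1$ are $O(\theta)$ is within $O(\theta)$ of a polynomial of degree at most $n-2$. To see this, interpolate its first $n-1$ terms and use the recurrence for the rest. Thus the outer cubes give such a polynomial $P_j$ with
\[f_j=P_j+O(\theta)\quad\text{on }\delta_0\Z\cap[-T_j,T_j].\]
By our normalization, $P_j$ has coefficients $O(1)$ and $P_j(T_j)-P_j(-T_j)=1-O(\theta)$. Interpolating $P_j'$, we see that any $n-2$ heights include one with $|P_j'(t)|=\Omega(1)$. So each active column excludes at most $n-3$ of the $n^2$ heights. Fix a height $t$ with $|P_j'(t)|=\Theta(1)$ for all active $j$.

Now fix an active $j$ and a frame $(x,x')$. At each scale $\delta$, the inner cubes give \eqref{eq:difference} in both directions. Interpolating in each variable, we obtain a polynomial $Q_\delta$, of degree at most $n-2$ in each variable, such that
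\[f_j(t+\xi x+\xi'x')=Q_\delta(\xi,\xi')+O(\theta)\quad\text{for }\xi,\xi'\in\delta\{0,\ldots,2n\}.\]
The polynomial $Q=Q_{\delta_0}$ has coefficients $O(1)$. For the frame $(1,0)$, we can take $Q(\xi,\xi')=P_j(t+\xi)$.

The polynomials $Q_\delta$ and $Q_{\delta/2}$ agree to within $O(\theta)$ on the grid $\delta\{0,\ldots,n\}^2$, so their coefficients differ by $O(\theta\delta^{-2n})$. The sum of these errors over all scales is $O(\theta u^{-6n})=O(u^4)$. Hence, on the grids at all scales,
\[f_j(t+\xi x+\xi'x')=Q(\xi,\xi')+O(u^4).\]
Since $Q(\xi,\xi)-Q(\xi,0)-Q(0,\xi)+Q(0,0)=O(\xi^2)$, taking $\xi=u^2$ proves the additivity statement. Taking the frame $(1,0)$ and $\xi=u^3$ gives $L_j(u)=P_j'(t)u^3+O(u^4)$. As $L_j(u)>0$, this is $\Theta(u^3)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:encode}(b)]
Take $t$ from Lemma \ref{lem:linear}. For an inactive column, let $z^j=z^*$. For an active column, define
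\[N_j=L_j(o_0+u)-L_j(o_0),\qquad z_i^j=\frac{L_j(o_i+uz_i^*)-L_j(o_i)}{N_j}.\]
The frame $(o_0,u)$ gives $N_j=\Theta(u^3)$. The vector $z^j$ has positive entries, and $z^j_0=1$.

If $[x_0,x_1]$ is linked to the interval of $z_i$, the two frames of the link have the same sum. Lemma \ref{lem:linear} therefore gives
\begin{equation}\label{eq:link}
L_j(x_1)-L_j(x_0)=N_jz_i^j+O(u^4).
\end{equation}
Summing along the node of an equation with $l$ summands shows that $z^j$ satisfies that equation up to $O(lu)$. By the choice of $u$, it is an $\eps$-solution of the original system.

For $c\in\cD$, let $c'_j=c_jN_j/u^3$ if $j$ is active, and $c'_j=0$ otherwise. The inactive coordinates of a unit vector $c\in\cD$ are smaller than $\theta$ in absolute value, so $\|c'\|=\Theta(1)$. Thus the image $\cC$ of the map $c\mapsto c'$ has dimension $d$.

Let $c\in\cD$ be a unit vector. The function $\sum_jc_jF_j$ agrees on the two corners $(t+u^2x)e$ given by the marks $x$ of the node of $z_i$. The inactive columns contribute $O(\theta)$ to the difference, so $\sum_jc_j'z_i^j=O(u)$.

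In the same way, compare a probe row at height $t$ with the corner $(t+u^2o)e$, where $o$ is the offset of the probe. Both rows have all their entries in $[0,1]$, so the inactive columns again contribute $O(\theta)$. By \eqref{eq:link}, we get $\sum_jc'_jz^j_{i_j}=O(u)$. Both errors are at most $\eps\|c'\|$ by the choice of $u$.
\end{proof}

\section{Matroid partitions and satisfying assignments}\label{sec:round}

Fix $k\geq2$ and $n\geq k+2$, and put
\[d=\lceil n/k\rceil,\qquad D=n2^{kn}.\]
Notice that $\rho(k,n)-1=n-d$. We will encode a Boolean assignment by one number $g$, and let the normal vectors of a rank $k$ representation depend on it. For a parameter $\eta\in[0,1]$, the coordinates of the $j$th normal vector are
\[\sigma_{1j}(g)=1,\qquad\sigma_{\alpha j}(g)=s_j^\circ+\eta\,g^{2^{(\alpha-2)n+j}}\quad(2\leq\alpha\leq k).\]
We first show that $d$ dependencies impose a polynomial equation on $g$. We then show that such an equation determines a satisfying assignment. Call a real polynomial \emph{normalized} if its coefficient vector has Euclidean norm one.

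\subsection{From dependencies to a polynomial equation}

We use two classical results.

\begin{thm*}[Rado--Horn \cite{Horn,Rado}]
A finite family of vectors can be partitioned into $k$ linearly independent sets if and only if every subfamily $J$ spans a space of dimension at least $|J|/k$.
\end{thm*}

\begin{thm*}[\L ojasiewicz inequality {\cite[Corollary 2.6.7]{BCR}}]
Let $f$ and $h$ be continuous semialgebraic functions on a compact semialgebraic set. If $f$ vanishes wherever $h$ does, then $|f|^N\leq C|h|$ for some positive integer $N$ and constant $C$.
\end{thm*}

The next lemma is the only place where the threshold $kd\geq n$ is needed.

\begin{lem}\label{lem:algebra}
There is a positive integer $N$, depending only on $k$ and $n$, with the following property. Let $\eta\in(0,1]$, let $\cC\subseteq\R^n$ have dimension $d$, and let $X$ be a finite set. For $j\in[n]$ and $x\in X$, let $E_{j,x}$ be a linear functional on polynomials in $g$ of degree at most $2D$, with $|E_{j,x}(g^i)|\leq2$ for all $i\leq2D$. Suppose that
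\begin{equation}\label{eq:residual}
\Big|\sum_jc_jE_{j,x}(g^i\sigma_{\alpha j})\Big|\leq\eps
\end{equation}
for all unit vectors $c\in\cC$, all $x\in X$, all $\alpha\in[k]$, and all $0\leq i\leq D$. Then there are an index $j$ and a normalized polynomial $P$ of degree at most $D$ such that
\[|E_{j,x}(P)|=O(\eps^{1/N}/\eta)\quad\text{for all }x\in X.\]
\end{lem}

\begin{proof}
First suppose $\eps=0$. For $J\subseteq[n]$, let $\cC_J$ consist of the vectors of $\cC$ supported in $J$. Choose a minimal nonempty $J$ with $k\dim\cC_J\geq|J|$; one exists because $kd\geq n$. Let $M$ be a matrix with columns indexed by $J$ whose rows are a basis of $\cC_J$. By minimality, for nonempty $J'\subseteq J$, the columns indexed by $J'$ have rank
\[\dim\cC_J-\dim\cC_{J\setminus J'}\geq\frac{|J|-|J\setminus J'|}{k}=\frac{|J'|}{k}.\]
The Rado--Horn theorem partitions the columns into independent sets $J_1,\ldots,J_k$.

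Stack the $k$ matrices $M\operatorname{diag}(y_{\alpha j})_{j\in J}$ vertically, where the $y_{\alpha j}$ are indeterminates. If we set $y_{\alpha j}=1$ for $j\in J_\alpha$ and $y_{\alpha j}=0$ otherwise, the stack has independent columns. So one of its $|J|\times|J|$ minors is a nonzero polynomial. This minor is homogeneous linear in $(y_{1j},\ldots,y_{kj})$ for each $j\in J$. Setting all $y_{1j}=1$ therefore leaves a nonzero multilinear polynomial.

It remains nonzero after the substitution $y_{\alpha j}=\sigma_{\alpha j}(g)$. Indeed, an invertible affine change of each variable preserves nonzero multilinear polynomials, and distinct sets of powers of two have distinct sums. Call the resulting polynomial $P$. Both $P$ and the cofactors of the minor have degree at most $D$.

Fix $j_0\in J$. The adjugate formula expresses $P$ times the $j_0$th unit vector as a combination of rows $(c_j\sigma_{\alpha j})_j$, with $c\in\cC_J$ and with polynomial coefficients of degree at most $D$. Apply $E_{j,x}$ in coordinate $j$ and sum over $j$. By \eqref{eq:residual}, we get $E_{j_0,x}(P)=0$ for every $x$. Normalizing $P$ finishes this case.

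For general $\eps$, consider the vectors $(E_{j,x}(g^i))_{j,i}\in\R^{n(2D+1)}$, one for each $x\in X$. Choose among them a basis of their span with maximum volume. By Cramer's rule, all the others are combinations of this basis with coefficients in $[-1,1]$. So we may assume that $|X|=n(2D+1)$, padding with zero vectors if needed.

The parameter $\eta\in[0,1]$, an orthonormal basis of $\cC$, and the functionals now range over a fixed compact semialgebraic set. Let $h$ be the maximum of the left side of \eqref{eq:residual}, and let
\[f=\eta\min_{j,P}\max_x|E_{j,x}(P)|,\]
where $P$ ranges over normalized polynomials of degree at most $D$. Both functions are continuous and semialgebraic. By the first part of the proof, $h=0$ implies $f=0$. The \L ojasiewicz inequality gives the result.
\end{proof}

\subsection{From a polynomial equation to an assignment}

Fix a 3SAT formula with distinct clauses in Boolean variables $b_1,\ldots,b_\beta$. By adding unused variables, we may assume that $\beta$ is larger than any given constant. A \emph{conjunction} is a product of at most $3D$ literals $b_l$ or $1-b_l$ on distinct variables, viewed as a function on $\{0,1\}^\beta$. It is \emph{forbidden} if its literals falsify a clause. The span of the conjunctions has as a basis the multilinear monomials of degree at most $3D$.

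\begin{defn}
A \emph{$\zeta$-pseudo-expectation} is a linear functional $E$ on this span such that $|E(1)-1|\leq\zeta$, $E(x)\geq-\zeta$ for every conjunction $x$, and $E(x)\leq\zeta$ for every forbidden conjunction $x$.
\end{defn}

From now on, $g$ denotes the function
\[g=\sum_{l=1}^\beta\gamma^lb_l,\qquad\gamma=\frac1{60D}.\]
Let $\Lambda\leq\mathrm{poly}(\beta)$ be the number of conjunctions, and put $\mu=2^{-\beta^2}$ and $\zeta=\mu^{\Lambda+3}$.

\begin{lem}\label{lem:round}
Let $E$ be a $\zeta$-pseudo-expectation, and let $P$ be a normalized polynomial of degree at most $D$. If $|E(xP(g))|\leq\zeta$ for every conjunction $x$ with at most $D$ literals, then the formula is satisfiable.
\end{lem}

\begin{proof}
One of the intervals $(\mu^{i+1},\mu^i]$ with $1\leq i\leq\Lambda+1$ contains no number $E(x)$. Let $w$ be its upper endpoint. Call a conjunction \emph{alive} if $E(x)>w$, and \emph{dead} otherwise. A dead conjunction has $|E(x)|\leq\mu w$. We also count the zero function as dead.

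The empty conjunction is alive, and forbidden conjunctions are dead. The identity $E(x)=E(xb_l)+E(x(1-b_l))$ has two further consequences. Every extension of a dead conjunction is dead. Every alive conjunction with fewer than $3D$ literals has an alive extension containing any specified variable.

Let $x$ be alive with at most $D$ literals. Say that $x$ \emph{forces} $b_l=\pi_l$ if $x\cdot[b_l\neq\pi_l]$ is dead, where brackets denote an indicator. Let $\pi(x)=(\pi_1,\ldots,\pi_r)$ be the longest initial segment of forced values. To a binary string $\pi$ of length $r$, associate the open complex disk with center and radius
\[g_0=\sum_{l\leq r}\gamma^l\pi_l,\qquad R=\gamma^r/3.\]
The disks of the two one-bit extensions of $\pi$ are disjoint, and both lie in the disk of $\pi$.

We claim that the disk of $\pi(x)$ contains a root of $P$. Suppose it does not. Factoring $P$ over $\mathbb C$ gives
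\[P(g)=P(g_0)\sum_{i=0}^Da_i(g-g_0)^i,\qquad a_0=1,\quad|a_i|\leq(D/R)^i.\]
Since $P$ is normalized and $R\geq2^{-O(\beta)}$, this implies $|P(g_0)|\geq2^{-O(\beta)}$. Next, write
\[g-g_0=\sum_{l\leq r}\pm\gamma^l[b_l\neq\pi_l]+\sum_{l>r}\gamma^lb_l,\]
and expand $x(g-g_0)^i$ for $1\leq i\leq D$. The terms using a factor from the first sum are dead, and their coefficients have total absolute value at most one. The remaining terms have total weight at most $(2\gamma^{r+1})^i$. Each is zero or an extension of $x$, so $E$ has absolute value at most $E(x)+D\zeta\leq2E(x)$ on it. Thus
\[|E(x(g-g_0)^i)|\leq2(2\gamma^{r+1})^iE(x)+\mu w.\]
Since $(D/R)\cdot2\gamma^{r+1}=1/10$, we obtain
\[|E(xP(g))|\geq|P(g_0)|\Big(\tfrac79E(x)-2^{O(\beta)}\mu w\Big)\geq2^{-O(\beta)}w>\zeta.\]
This contradiction proves the claim.

Start with the empty conjunction. If $\pi(x)$ has length $r<\beta$, then both $xb_{r+1}$ and $x(1-b_{r+1})$ are alive. Their forced strings extend $\pi(x)$ by different bits, so their disks are disjoint subsets of the disk of $\pi(x)$. By the claim, each contains a root. Replacing $x$ by $xb_{r+1}$ therefore strictly decreases the number of roots in its disk. This number stays between $1$ and $D$. So there are at most $D-1$ replacements, and every conjunction to which we apply the claim has at most $D$ literals.

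We end with an alive $x$ that forces a complete assignment $\pi$. Given a clause, extend $x$ to an alive conjunction containing the variables of that clause. This extension agrees with $\pi$ and is not forbidden. Hence $\pi$ satisfies the clause.
\end{proof}

\section{Computational complexity of approximating monotone rank}\label{sec:complexity}

We now combine Proposition \ref{prop:encode} with Lemmas \ref{lem:algebra} and \ref{lem:round}.

\begin{proof}[Proof of Theorem \ref{ithm:hard}]
We reduce from 3SAT, keeping the notation of Section \ref{sec:round}. Set
\[\eta=2^{-\beta},\qquad\eps=(\zeta\eta^2)^N.\]
We build a probed system in which constants are understood as multiples of $z_0$.

For each conjunction $x$, introduce a variable $z_x$, and abbreviate $\bar z_x=z_x-\eps$. Require $\bar z_x=1$ for the empty conjunction, $\bar z_x=0$ for forbidden conjunctions, and
\[\bar z_x=\bar z_{xb_l}+\bar z_{x(1-b_l)}\]
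whenever $x$ has fewer than $3D$ literals and does not involve $b_l$. Let $E_z$ be the linear functional that takes the value $\bar z_x$ on each monomial $x$.

Let $X$ be the set of conjunctions with at most $D$ literals. Let $Y$ consist of the constant function $1$ and the functions $1+xg^i$ with $x\in X$ and $0\leq i\leq D$. For $y\in Y$, $2\leq\alpha\leq k$, and $j\in[n]$, introduce new variables with the linear equations
\[z'_y=E_z(y),\qquad z'_{y,\alpha,j}=E_z(y\,\sigma_{\alpha j}(g)).\]
Also introduce a variable equal to each difference $z'_{y,\alpha,j+1}-z'_{y,\alpha,j}$. The probes are the tuples $(z'_{y,\alpha,1},\ldots,z'_{y,\alpha,n})$, and the difference variables make them strictly increasing at every solution.

The solution set is bounded. Indeed, the positive variables $z_x$ for the conjunctions on any given set of Boolean variables have a fixed sum, and all other variables are affine functions of the $z_x$. The system and $\eps$ have total bit length $S\leq\mathrm{poly}(\beta)$.

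If $b^*$ is a satisfying assignment, setting $z_x=x(b^*)+\eps$ gives a solution. The other variables are positive because $y(b^*)\geq1$ and the numbers $\sigma_{\alpha j}(g(b^*))$ are positive and strictly increasing in $j$ for $\alpha\geq2$.

The reduction tests by linear programming whether a solution exists. If none does, the formula is unsatisfiable, and we output a fixed matrix of monotone rank $n$. For example, list $\{\pm1\}^n$ as $\tau^1,\ldots,\tau^{2^n}$, and take the zero row together with the rows $i\tau^i$. In any representation, the row differences meet every open orthant, so no nonzero vector is orthogonal to all of them. If a solution exists, we output the matrix $A$ of Proposition \ref{prop:encode}.

Suppose first that $b^*$ satisfies the formula. For $\alpha\in[k]$, let $v^\alpha=(\sigma_{\alpha j}(g(b^*)))_j\in\R^n$. Then $v^1=(1,\ldots,1)$, and $s=v^2$ satisfies
\[\|s-s^\circ\|_\infty\leq2^{-\beta}\leq1/\kappa(S)\]
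for large $\beta$. At the solution given by $b^*$, every probe is a multiple of some $v^\alpha$. By Proposition \ref{prop:encode}(a), $\mrank(A)\leq k$.

Conversely, suppose that $\mrank(A)\leq\rho(k,n)-1=n-d$. Take $\cC$ and $z^1,\ldots,z^n$ from Proposition \ref{prop:encode}(b), and let $E_j=E_{z^j}$. Induction on the number of negated literals gives $E_j(x)=z^j_x+O(\eps)$ for every conjunction $x$. Thus $E_j$ is an $O(\eps)$-pseudo-expectation, and in particular a $\zeta$-pseudo-expectation.

For every unit vector $c\in\cC$, every $y\in Y$, and every $\alpha\in[k]$, we have
\[\sum_jc_jE_j(y\,\sigma_{\alpha j}(g))=O(\eps).\]
For $\alpha=1$ this comes from the variable $z'_y$, and for $\alpha\geq2$ it comes from a probe. Define $E_{j,x}(P)=E_j(xP(g))$ for $x\in X$ and $\deg P\leq2D$. Subtracting the relation for $y=1$ from the one for $y=1+xg^i$ gives \eqref{eq:residual}, with $O(\eps)$ in place of $\eps$. Moreover, $|E_{j,x}(g^i)|\leq2$, because $xg^i$ is a nonnegative combination of conjunctions of total weight at most one, and $|E_j|\leq1+O(\eps)$ on conjunctions.

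Lemma \ref{lem:algebra} now gives an index $j$ and a normalized polynomial $P$ of degree at most $D$ such that
\[|E_j(xP(g))|=O(\eps^{1/N}/\eta)=O(\zeta\eta)\quad\text{for all }x\in X.\]
For large $\beta$, this is at most $\zeta$. By Lemma \ref{lem:round}, the formula is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ithm:ratio}]
An algorithm with ratio less than $\rho(2,n)/2$ would distinguish the two cases of Theorem \ref{ithm:hard} with $k=2$. This proves the hardness statement.

For the algorithm, we try three ways of constructing a representation, and return the least rank found. The first uses the reduced matrix as its own representation. The second is the algorithm of Theorem \ref{ithm:easy} with $k=2$. The third forms $\lfloor n/4\rfloor$ disjoint blocks of four columns. In each block separately, it tries all nonzero dependencies with coefficients in $\{0,\pm1\}$.

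Let $r=\mrank(A)$. If $r\leq1$, the reduced matrix has $r$ columns, so the first method is exact. If $r=2$, the second gives rank at most $\rho(2,n)$. If $r=3$, the third succeeds in every block and gives rank at most $n-\lfloor n/4\rfloor\leq3(n+1)/4$. If $r\geq4$, the first gives rank at most $n\leq r(n+1)/4$. Since $(n+1)/4\leq\rho(2,n)/2$, the ratio is at most $\rho(2,n)/2$ in all cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ithm:np}]
If $n\leq k+1$, then $\rho(k,n)\leq k$. The algorithm of Theorem \ref{ithm:easy} then finds a representation exactly when $\mrank(A)\leq k$. If $n\geq k+2$, the problem is NP-hard by Theorem \ref{ithm:hard} and lies in NP by Proposition \ref{prop:np}.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:conclusion}

With a fixed number of columns, the dependencies whose coefficients can be scaled away are as many as an efficient algorithm can guarantee, unless $\mathrm P=\mathrm{NP}$. This also limits combinatorial relaxations such as the rank two oriented matroid test of \cite{L}. For fixed $n\geq4$, unless $\mathrm P=\mathrm{NP}$, every polynomial time computable lower bound on monotone rank is at most two on some $n$-column matrix of monotone rank greater than $n/2$.

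Our hard matrices have far more rows than columns. Each cube alone has $2^{n-1}$ points, and we make no hardness claim for matrices whose two dimensions are polynomially related.

\begin{question}
Is there an absolute constant $C$ such that distinguishing monotone rank two from monotone rank greater than $n/2$ is NP-hard on $m\times n$ matrices with $m\leq n^C$?
\end{question}

For $k\geq3$, the algorithm of Theorem \ref{ithm:easy} tries exponentially many sign patterns. Using disjoint blocks avoids this, but only reaches rank $n-\lfloor n/(k+1)\rfloor$.

\begin{question}
For fixed $k\geq3$, can a representation of rank at most $\rho(k,n)$ of a matrix of monotone rank $k$ be found in time polynomial in both $m$ and $n$?
\end{question}

Finally, Proposition \ref{prop:np} does not apply when the number of columns is unbounded.

\begin{question}
When $n$ is part of the input, is it $\exists\R$-hard to distinguish monotone rank two from monotone rank greater than $r$, for every fixed $r$?
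\end{question}

\end{document}
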